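\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\GG}{\mathbb{G}}
\begin{document}

\title{On the Survival Forest Plug-in Estimator in Randomized Trials: Limit Laws and a Sharp Guarantee Against Kaplan--Meier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The simplest way to use a survival forest in a randomized trial is to average its predicted survival curves under treatment and under control. Dai, Zheng and Zhang found this plug-in estimator accurate in simulations and left its limiting distribution open. We study it when censoring depends only on the treatment arm. With the usual in-bag leaf estimates, no node size $o(n)$ guarantees $\sqrt n$-consistency. If the leaves are filled with out-of-bag subjects and are not too small, the plug-in is $\sqrt n$-consistent for every splitting rule and in every dimension. This needs no bias correction, smoothness, sparsity, stability or consistency of the forest. We determine its exact worst-case efficiency. If each tree is grown on a fraction $q$ of the trial, the plug-in is asymptotically at least as accurate as Kaplan--Meier, for all splitting rules and all distributions, if and only if $q\le 2^{-1/3}$. The limit can be non-Gaussian. After a slight randomization of log-rank splitting it is Gaussian for every distribution, and simultaneous confidence bands are available. Whenever the forest is risk consistent, the plug-in attains the semiparametric efficiency bound.
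\end{abstract}

\section{Introduction}

Baseline covariates can sharpen the comparison of two randomized arms. For a fixed set of strata, post-stratification is asymptotically at least as precise as the unadjusted comparison \citep{miratrix}, and the same is true of averages of stratum-specific Kaplan--Meier curves \citep{murray}. With high dimensional covariates, good strata must be learned from the trial itself. A random survival forest \citep{ishwaran} learns many stratifications at once.

Building on \citet{wager16}, \citet{dai} used survival forests to estimate the average causal effect (ACE) on the survival scale. They considered a plug-in estimator $\hat\tau_1$, which averages out-of-bag predictions, and two estimators $\hat\tau_2,\hat\tau_3$, which add corrections weighted by inverse censoring probabilities. They analyzed the corrected estimators under two conditions on the forest, risk consistency and jackknife compatibility. The plug-in had the smallest mean squared error (MSE) in every setting of their Table~1. However, they had no limit theory for it, suspected that its limit might not be Gaussian, and therefore recommended $\hat\tau_3$. They also noted that the correction in $\hat\tau_3$ may not be optimal.

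Later work has mostly followed the corrected route, because machine learning plug-ins generally inherit the bias of the learner \citep{dml,westling}. Guarantees that adjustment does no harm have been obtained by calibrating or targeting a working model that converges to a limit \citep{diaz,cohen,bannick}. General limit theorems for sample splitting assume such convergence \citep{fava25}, or locality and stability of the learner \citep{fava26}. Recent work on trials with many covariates treats linear and generalized linear working models \citep{alene,zhu}. For forests, the closest results that we know concern uncensored outcomes. \citet{wu} relate leave-one-out adjustment by a tree to post-stratification, \citet{dagdoug} study model-assisted forest estimators in surveys, and \citet{lin} prove efficiency of forest imputation combined with a regression correction.

This leaves open whether the forest plug-in itself can be trusted, particularly when the covariates are too many for the forest to be consistent. Our contributions are as follows.
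\begin{itemize}
\item With in-bag leaf estimates and node size $k=o(n)$, the plug-in can be off by order $k^{-1/2}$. It can fail to be $\sqrt n$-consistent even when the forest is risk consistent.
\item With out-of-bag leaf estimates, the plug-in is $\sqrt n$-consistent, uniformly in time, for every splitting rule with leaves that are not too small. Under risk consistency it is efficient.
\item We derive explicit non-Gaussian limits. We also show that a slightly randomized log-rank rule has a Gaussian limit for every distribution, in dimensions far above $n$.
\item We find the exact worst-case MSE over all splitting rules. The plug-in never loses to Kaplan--Meier if and only if the in-bag fraction is at most $2^{-1/3}\approx0.794$. The bootstrap fraction $0.632$ lies in this range.
\end{itemize}

Section 2 defines the estimators and Section 3 states the results. Section 4 gives two analytic examples, and Section 5 discusses scope. All proofs are in Appendix~\ref{app}.

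\section{Method}

\subsection{Notations}

The trial has $n$ independent and identically distributed subjects, whose law may change with $n$. A subject has covariates $X$ in an arbitrary space, potential event times $T^0,T^1>0$, a treatment indicator $Z$ with $\alpha_z=\PP(Z=z)$, and a censoring time $C$. We observe $O=(Y,\Delta,Z,X)$, where $T=T^Z$, $Y=T\wedge C$ and $\Delta=\ind(T\le C)$. Put $N(t)=\ind(Y\le t,\Delta=1)$ and $G_z(t)=\PP(C>t\mid Z=z)$. The target is
\[
\tau(t)=\PP(T^1>t)-\PP(T^0>t),\qquad t\in[0,t_0].
\]
For a signed measure $w$ on $[0,t_0]$ we write $g(w)=\int g(t)\,w(dt)$. Thus $\tau(w)$ covers survival differences at one time and differences in restricted mean survival time.

Let $\mu^{(z)}(t,x)=\PP(T^z>t\mid X=x)$. For a set $A$ of covariate values, let $P(A)=\PP(X\in A)$ and $S_{z,A}(t)=\PP(T^z>t\mid X\in A)$, with cumulative hazard $\Lambda_{z,A}$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the $L^2$ norm and inner product in a new observation $O$, with all fitted objects held fixed.

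\subsection{Estimation}\label{est}

A bag $B\subset\{1,\dots,n\}$ contains each subject independently with a fixed probability $q\in(0,1)$. A \emph{splitting rule} is any measurable map from the list of in-bag observations and an independent seed $\omega$ to a finite partition $\Pi$ of the covariate space. The rule may change with $n$, and the same partition serves both arms. We call its sets leaves and write $A(x)$ for the leaf containing $x$. Greedy trees are included, as are strata cut from a penalized Cox score. The seed may attach multiplicities to in-bag subjects, so the Poisson bootstrap is included with $q=1-e^{-1}$. We take the number of trees to be infinite and write $\E_*$ for the average over $(B,\omega)$ given the data.

Let $\hat S_{z,A}$ be the Kaplan--Meier curve of the \emph{out-of-bag} subjects in arm $z$ and leaf $A$. It is held constant after their last observed time, and it equals one if there are no such subjects. The plug-in estimator is
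\begin{equation}\label{tau1}
\hat\tau_1(t)=\frac1n\sum_{i=1}^n\E_*\Big[\hat S_{1,A(X_i)}(t)-\hat S_{0,A(X_i)}(t)\ \Big|\ i\notin B\Big].
\end{equation}
It is a difference of two proper survival curves and uses no censoring weights. Subject $i$ is excluded from the splitting but is kept in its own leaf. Separating splits from leaf estimates is the honesty idea of \citet{athey} and \citet{wager18}; an out-of-bag version is an option in the R package \texttt{Rforestry}. For comparison, $\hat\tau_1^{\rm in}$ denotes the usual version of \eqref{tau1}, in which each arm has its own tree, grown and filled with the in-bag subjects of that arm.

\paragraph{A softened log-rank rule.}
One of our results concerns the following rule for $X\in\{0,1\}^p$. Continuous covariates can be entered through indicators of a fixed grid of cut points. Let $\nu(A)$ be the in-bag count of a node $A$. Coordinate $j$ divides $A$ into children $A_0,A_1$. Put $\lambda=\nu(A_1)/\nu(A)$. Let $\bar e_0,\bar e_1$ be the in-bag means, in the two children, of the residuals $N_i(t_0)-\hat\Lambda_A(Y_i\wedge t_0)$, where $\hat\Lambda_A$ is the pooled in-bag Nelson--Aalen estimator in $A$. Define
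\[
Q_j=\lambda(1-\lambda)(\bar e_1-\bar e_0)^2,\qquad
\chi_j=1\wedge\Big\{\frac{\nu(A_0)\wedge\nu(A_1)}{k}-2\Big\}_+,\qquad s_j=\chi_j(2+Q_j),
\]
with $s_j=0$ if $\chi_j=0$. Maximizing $Q_j$ is log-rank score splitting \citep{hothorn,ishwaran}, and $\chi_j$ is a soft limit on node size.

Give the option of stopping the index $0$ and the score $s_0=1$. Choose a set of candidate coordinates independently of the data, as with the usual \texttt{mtry}. Among $0$ and these candidates, draw $j$ with probability proportional to $\exp(\beta s_j)$. The node becomes a leaf if $j=0$, if $\chi_j=0$, or if its depth is $D$. Otherwise it is split on $j$. The expected score of this draw is within $\log(p+1)/\beta$ of the greedy choice. The draw is the exponential mechanism of \citet{mcsherry}, which \citet{bai} also use in forests.

\paragraph{Confidence bands.}
Divide the subjects into two groups by independent fair signs $\epsilon_i$. Keep all bags and partitions, and recompute the leaf curves and the average \eqref{tau1} within each group. Call the results $\hat\tau^+$ and $\hat\tau^-$. For $\mathcal T\subset[0,t_0]$, let $\hat c$ be the $(1-\gamma)$-quantile, over the signs, of $\sup_{t\in\mathcal T}|\hat\tau^+(t)-\hat\tau^-(t)|/2$. The band is $\hat\tau_1(t)\pm\hat c$. No tree has to be regrown.

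\section{Main results}

\subsection{Regularity Conditions}

\begin{condition}\label{c1}\textbf{(Randomization and random censoring)}
$(Z,C)$ is independent of $(X,T^0,T^1)$. Each $G_z$ is continuous on $[0,t_0]$ with $G_z(0)=1$. For a fixed $\delta>0$ and $z=0,1$, we have $\PP(Z=z,Y>t_0\mid X)\ge\delta$.
\end{condition}

This is essentially the setting of the efficiency comparison in \citet[Theorem 4]{dai}, but censoring may differ between arms. Below, $c$ and $K$ denote positive constants that depend only on $\delta$ and $q$.

\begin{condition}\label{c2}\textbf{(Leaf probability)}
For some $k=k_n\le n$ with $k/\log n\to\infty$, the event $\min_{A\in\Pi}P(A)<k/n$ has probability at most $1/(nk)$.
\end{condition}

The analyst can enforce this condition. By Chernoff's bound, a fixed set with $P(A)<k/n$ receives $2k$ or more subjects with probability at most $e^{-k/3}$. So trees of depth at most $D$ on $p$ binary covariates satisfy it if each leaf has $2k$ distinct in-bag subjects and
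\begin{equation}\label{leafsize}
k\ge3D\log(2p+1)+6\log n.
\end{equation}
For any other rule with at most $n$ leaves, one can reserve part of the bag while splitting, and then merge all leaves with fewer than $2k$ reserved subjects into the fullest leaf. This works once $k\ge9\log n$, whatever the dimension.

To state the last condition, define the score of a partition. With $A=A(X)$ and $dM_{z,A}(u)=dN(u)-\ind(Y\ge u)\,d\Lambda_{z,A}(u)$, let
\begin{equation}\label{score}
f_\Pi(t;O)=S_{1,A}(t)-S_{0,A}(t)-\tau(t)-\frac{2Z-1}{\alpha_Z}\,S_{Z,A}(t)\int_0^t\frac{dM_{Z,A}(u)}{S_{Z,A}(u)G_Z(u)}.
\end{equation}
The partition with one leaf gives the influence function $f_0$ of the Kaplan--Meier difference. Replacing $S_{z,A}$ by $\mu^{(z)}(\cdot,X)$ gives the efficient influence function $f_X$ \citep{robins,westling}. The out-of-bag score of the forest and its mean are
\[
f^{(-i)}=\E_*[f_\Pi\mid i\notin B],\qquad \bar f=\E f^{(-i)}.
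\]
The function $f^{(-i)}$ does not depend on $O_i$, and its law is the same for all $i$.

\begin{condition}\label{c3}\textbf{(Reproducible forest)}
$v_n=\sup_{t\le t_0}\E\|f^{(-1)}(t)-\bar f(t)\|^2\to0$.
\end{condition}

This condition allows erratic individual trees and a badly biased forest, and it asks for no rate. We use it only for Gaussian limits.

\subsection{Asymptotics}

We treat the rate of convergence in Theorems \ref{t1} and \ref{t2}, the limiting distribution in Theorems \ref{t3}--\ref{t5}, and the comparison with Kaplan--Meier in Theorem \ref{t6}. Write $\hat\mu^{(z)}(t,x)$ for the average of all trees' predictions at $x$. As in \citet{wager16}, the forest is \emph{risk consistent} if $\sup_{z,t}\E\|\hat\mu^{(z)}(t,\cdot)-\mu^{(z)}(t,\cdot)\|^2\to0$.

A \emph{standard tree with node size $k$} splits on one binary covariate at a time and leaves at least $k$ in-bag subjects in each child. It stops at a node only if no such split exists or all in-bag outcomes there agree. Its splitting criterion is arbitrary.

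\begin{theorem}\label{t1}
Let $\hat\tau_1^{\rm in}$ use standard trees with any node size $1\le k=o(n)$.
\begin{itemize}
\item[(a)] There are laws satisfying Condition \ref{c1}, with at most $n$ binary covariates, under which $\PP\{\hat\tau_1^{\rm in}(t_0)-\tau(t_0)\le-ck^{-1/2}\}\to1$.
\item[(b)] There are such laws, with $o(n)$ covariates, under which the forest is risk consistent and yet $\sqrt n\{\hat\tau_1^{\rm in}(t_0)-\tau(t_0)\}\to-\infty$ in probability.
\end{itemize}
\end{theorem}

The covariates in the proof are rare markers. Those that happen to be frequent in the bag are split off, so the others are underrepresented in the remaining leaf. This selection acts through the covariates of the subjects who fill the leaves. Hiding only their outcomes from the splitting rule would not remove it.

From now on we consider \eqref{tau1}. Let
\[
\hat U(t)=\sqrt n\{\hat\tau_1(t)-\tau(t)\},\qquad F(t)=n^{-1/2}\sum_{i=1}^nf^{(-i)}(t;O_i).
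\]

\begin{theorem}\label{t2}
Under Conditions \ref{c1} and \ref{c2}, for every splitting rule and all large $n$,
\[
\E\sup_{t\le t_0}\{\hat U(t)-F(t)\}^2\le K/k,\qquad \E F(t)=0,\qquad \E\sup_{t\le t_0}F(t)^2\le K.
\]
In particular, $\hat\tau_1$ is uniformly $\sqrt n$-consistent and its bias is $o(n^{-1/2})$.
\end{theorem}

The approximation error of the forest does not appear in these bounds.

\begin{theorem}\label{t3}
Assume Conditions \ref{c1} and \ref{c2}.
\begin{itemize}
\item[(a)] Under Condition \ref{c3}, $\sup_t|\hat U(t)-n^{-1/2}\sum_i\bar f(t;O_i)|\to0$ in probability. The bounded Lipschitz distance, in $\ell^\infty[0,t_0]$, between $\hat U$ and a centered Gaussian process $U_n$ with covariance $\Sigma_n(s,t)=\langle\bar f(s),\bar f(t)\rangle$ tends to zero. For every $w$, $\|f_X(w)\|\le\|\bar f(w)\|\le\|f_0(w)\|$.
\item[(b)] If, in addition, $\inf_{t\in\mathcal T}\|f_X(t)\|$ stays bounded away from zero, then the band $\hat\tau_1\pm\hat c$ covers $\tau$ on $\mathcal T$ with probability tending to $1-\gamma$.
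\item[(c)] If the forest is risk consistent, then Condition \ref{c3} holds and $\sup_t\|\bar f(t)-f_X(t)\|\to0$. Hence $\hat\tau_1$ attains the semiparametric efficiency bound.
\end{itemize}
\end{theorem}

By Anderson's inequality, the quantiles of $\sup_{\mathcal T}|U_n|$ are no larger than their Kaplan--Meier counterparts. Part (c) requires no jackknife compatibility. It shows that the plug-in already contains the optimal censoring augmentation that \citet{dai} left aside. The next theorem verifies Condition \ref{c3} by construction.

\begin{theorem}\label{t4}
Use the softened log-rank rule with $k\le n$, $D\ge1$,
\[
\beta\ge2\log(np)\qquad\text{and}\qquad\beta^2D^3\log(np)/k\to0.
\]
Then Conditions \ref{c2} and \ref{c3} hold for every sequence of laws satisfying Condition \ref{c1}.
\end{theorem}

For example, with $D\asymp\log n$ and $\beta=\log^2(np)$, it suffices that $k\gg\log^3(n)\log^5(np)$. Theorem \ref{t3}(a) and (b) then apply with no model for how survival depends on the covariates.

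Without softening, ties between candidate splits can survive in the limit. The next theorem gives the resulting law. The smoothing of a hard choice into probabilities $\pi_j$ is the effect described by \citet{buhlmann}.

\begin{theorem}\label{t5}
Fix a law satisfying Condition \ref{c1}, a measure $w$, and partitions $\Pi_1,\dots,\Pi_J$ whose leaves have positive probability. Let $\psi(O)\in\mathbb R^d$ have mean zero and a finite nonsingular covariance. Let $\iota:\mathbb R^d\to\{1,\dots,J\}$ be continuous almost everywhere. Suppose that the rule always returns one of the $\Pi_j$, and that with probability tending to one it returns $\Pi_{\iota(V_n)}$, where $V_n=(qn)^{-1/2}\sum_{i\in B}\psi(O_i)$. Then
\[
\hat U(w)\Rightarrow\sum_{j=1}^J\big\{\pi_j(\xi)\,\eta_j-\nabla\pi_j(\xi)^\top{\rm Cov}(\xi,\eta_j)\big\}.
\]
Here $(\xi,\eta_1,\dots,\eta_J)$ is centered Gaussian with the covariance of $(\psi,f_{\Pi_1}(w),\dots,f_{\Pi_J}(w))$, and $\pi_j(x)=\PP\{\iota(\sqrt q\,x+\sqrt{1-q}\,\xi)=j\}$.
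\end{theorem}

Our last result holds whether or not the limit is Gaussian. Fix $w$ with total variation at most one. Let $\sigma_0^2=\|f_0(w)\|^2>0$ be the Kaplan--Meier variance, and define
\[
r=\frac{\E\big[\|f_\Pi(w)\|^2\mid1\notin B\big]}{\sigma_0^2},\qquad\kappa_q=\max_{j=0,1,2,\dots}(j+1)q^j.
\]
The number $r$ is the average relative variance that one tree would deliver if its strata had been fixed before the trial. It always lies in $[0,1]$.

\begin{theorem}\label{t6}
\begin{itemize}
\item[(a)] Under Conditions \ref{c1} and \ref{c2}, for every splitting rule and all large $n$,
\[
\sigma_0^2\,r^2-Kk^{-1/2}\ \le\ n\,\E\{\hat\tau_1(w)-\tau(w)\}^2\ \le\ \sigma_0^2\big\{r^2+\kappa_q\,r(1-r)\big\}+Kk^{-1/2}.
\]
\item[(b)] The upper bound is sharp. Let $q,r_0\in(0,1)$ and $\varepsilon>0$. There are $t_0$, a fixed law and a rule satisfying Conditions \ref{c1} and \ref{c2} such that, for $w$ uniform on $[0,t_0]$, eventually $|r-r_0|\le\varepsilon$ and
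\[
n\,\E\{\hat\tau_1(w)-\tau(w)\}^2\ge\sigma_0^2\big\{r_0^2+\kappa_q\,r_0(1-r_0)-\varepsilon\big\}.
\]
\item[(c)] Over all $t_0$, $w$, fixed laws and rules satisfying the two conditions,
\[
\sup\ \limsup_{n\to\infty}\frac{n\,\E\{\hat\tau_1(w)-\tau(w)\}^2}{\sigma_0^2}=
\begin{cases}
1,&q\le2^{-1/3},\\[4pt]
\dfrac{\kappa_q^2}{4(\kappa_q-1)}>1,&q>2^{-1/3}.
\end{cases}
\]
\end{itemize}
\end{theorem}

The threshold arises from two opposing effects. Subjects choose the splits of some trees and fill the leaves of others. This can multiply the variance of an interaction among $j$ training subjects by $j+1$, while bagging multiplies it by at most $q^j$. On the other hand, each tree's score is an orthogonal projection of the Kaplan--Meier score. Variation between trees therefore comes with a reduction in first-order variance at least twice as large. The reduction prevails exactly when $\kappa_q\le2$, and the first term to exceed $2$ is $4q^3$.

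\section{Examples}

\paragraph{A non-Gaussian limit for greedy log-rank trees.}
Let $\alpha_1=1/2$ with no censoring, and let $X_1,X_2$ be independent fair signs. In both arms let $T\in\{t_0/2,2t_0\}$, where $y=\ind(T>t_0)$ has conditional mean $1/2+(X_1+X_2)/8$. Each tree makes one split, on the covariate with the larger $Q_j$.

Here $\sqrt{Q_j}$ equals the in-bag mean of $(y-1/2)X_j$ up to $O_p(1/n)$. So Theorem \ref{t5} applies with $\psi=(y-1/2)(X_1-X_2)$. The two scores at $t_0$ are $2(2Z-1)(y-1/2-X_j/8)$, and both are uncorrelated with $\psi$. With independent standard normal variables $\xi,\zeta$, we obtain
\[
\hat U(t_0)\Rightarrow\zeta\,\Big\{\frac78+\frac{\pi^2+(1-\pi)^2}{16}\Big\}^{1/2},\qquad\pi=\Phi\Big(\xi\sqrt{q/(1-q)}\Big).
\]
This is a nondegenerate scale mixture of normals, which confirms the suspicion of \citet{dai}. Its variance is below the Kaplan--Meier value of $1$.

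\paragraph{Choice of the bag fraction.}
By Theorem \ref{t6}(a), the forest's relative variance reduction is asymptotically at least $(2-\kappa_q)(1-r)$. It therefore keeps at least a share $2-\kappa_q$ of the gain from a prespecified tree. Table \ref{tab} evaluates the bounds.

\begin{table}[h]
\centering
\caption{Asymptotic guarantees over all splitting rules.}\label{tab}
\begin{tabular}{|l|cccccc|}
\hline
Bag fraction $q$&$0.5$&$1-e^{-1}$&$0.75$&$2^{-1/3}$&$0.9$&$0.99$\\\hline
$\kappa_q$&1&1.26&1.69&2&3.87&36.97\\
Guaranteed share of the gain&1&0.74&0.31&0&none&none\\
Worst MSE relative to Kaplan--Meier&1&1&1&1&1.31&9.50\\\hline
\end{tabular}
\end{table}

\section{Discussion}

In a randomized trial with random censoring, a survival forest needs no added bias correction if its leaves are large enough and are filled out of bag. A bag fraction of at most $2^{-1/3}$ then protects against loss of precision. Softening the splits provides Gaussian inference.

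The comparison with Kaplan--Meier also holds for the finite sample ACE of \citet{dai}. Put $\phi(t)=\ind(T^1>t)-\ind(T^0>t)-\tau(t)$. Equation \eqref{rep} below gives $\E[f_\Pi\mid X,T^0,T^1]=\phi$ for every fixed $\Pi$. Hence
\[
\E\Big\{F(w)-n^{-1/2}\sum_i\phi_i(w)\Big\}^2=\E F(w)^2-\E\phi(w)^2,
\]
so changing the target lowers both asymptotic MSEs by the same amount.

The results have limits. They are asymptotic, and we have not studied finite samples by simulation. The rules that attain the worst case in Theorem \ref{t6} are artificial, so particular rules may be safe for larger $q$. For an arbitrary rule we bound the MSE but do not claim that normal intervals are valid. We do not treat covariate-dependent censoring, out-of-bag leaves of bounded size, or the direct plug-in of a penalized Cox model.

\appendix
\section{Additional proofs}\label{app}

\subsection*{Proof of Theorem \ref{t1}:}

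Choose integers $m\to\infty$ with $mk\ge\sqrt n$ and $\varepsilon:=2mk/(qn)\le1/4$. Let $e_1,\dots,e_{m+1}$ be the unit vectors in $\{0,1\}^{m+1}$, and set
\[
\PP(X=0)=\varepsilon,\qquad\PP(X=e_j)=\varepsilon/m\ \ (j\le m),\qquad\PP(X=e_{m+1})=1-2\varepsilon.
\]
Take $\alpha_1=1/2$ and no censoring. A treated subject with $X=0$ fails at $t_0/2$ with probability $1/2$. In all other cases $T=2t_0$. Condition \ref{c1} holds with $\delta=1/4$, and $\tau(t_0)=-\varepsilon/2$. The control trees predict survival one on $[0,t_0]$, which is exact.

Let $\nu_0,\nu_1,\dots,\nu_{m+1}$ count the in-bag treated subjects at $0,e_1,\dots,e_{m+1}$, and let $d$ count their failures at $t_0/2$. These counts are binomial, with $\E\nu_j=k$ for $1\le j\le m$, $\E\nu_0=2\E d=mk$ and $\E\nu_{m+1}\ge2mk$. Outside an event of probability $Ke^{-cmk}\le Kn^{-1/2}$,
\[
mk/2\le\nu_0\le2mk,\qquad\sum_{j=1}^m\nu_j\le2mk,\qquad\nu_{m+1}\ge k,\qquad0<d<\nu_0.
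\]
When these inequalities hold, any node containing $0$ has unequal outcomes, and $e_j$ can be split from it exactly when $\nu_j\ge k$. Whatever the criterion, the final leaf containing $0$ therefore consists of $0$ and the $e_j$ with $j\in J=\{1\le j\le m:\nu_j<k\}$. Its in-bag count $\nu=\nu_0+\sum_{j\in J}\nu_j$ lies in $[mk/2,4mk]$. All other leaves predict survival one.

Averaged over a new $X$, the tree's predicted failure probability exceeds the true one by
\[
\varepsilon\Big(1+\frac{|J|}m\Big)\frac d\nu-\frac\varepsilon2
=\frac{\varepsilon}{2\nu}\Big[\sum_{j=1}^m(k-\nu_j)_++(2d-mk)\Big(1+\frac{|J|}m\Big)-(\nu_0-mk)\Big].
\]
The factor $\varepsilon/(2\nu)$ is of exact order $1/n$. The variable $\nu_1$ has variance at least $k/2$ and fourth central moment at most $4k^2$. H\"older's inequality thus gives $\E(k-\nu_1)_+=\frac12\E|\nu_1-k|\ge c\sqrt k$. By the Efron--Stein inequality, the sum in the bracket has variance at most $Kmk$. The other two terms in the bracket have $L^1$ norm at most $K\sqrt{mk}\le K\sqrt n$. So the excess is at least $cm\sqrt k/n-\rho$, where $\rho\ge0$ and $\E\rho\le Kn^{-1/2}$. The exceptional event can be absorbed in $\rho$.

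Given the tree, the out-of-bag covariates are independent draws. Replacing the average over a new $X$ by $\{n(1-q)\}^{-1}\sum_{i\notin B}$ therefore costs $Kn^{-1/2}$ in $L^1$. Averaging over trees and using Jensen's inequality gives
\[
\E\big[\hat\tau_1^{\rm in}(t_0)-\tau(t_0)+cm\sqrt k/n\big]_+\le Kn^{-1/2}.
\]
For (a), take $m=\lfloor qn/(8k)\rfloor$ and use $k^{-1/2}\gg n^{-1/2}$. For (b), take $m=\lceil(n/k)^{3/4}\rceil$, so that $m\sqrt{k/n}\to\infty$ and $\varepsilon\to0$. With probability tending to one a tree is exact at $e_{m+1}$. Hence the risk of the forest is at most $2\varepsilon+o(1)$. \qed

\subsection*{Proof of Theorem \ref{t2}:}

We use three lemmas, with Condition \ref{c1} in force throughout. For a right-continuous path $V$ on $[0,t_0]$, let $\|V\|_{\rm v}$ be $|V(0)|$ plus the total variation of $V$. From \eqref{score}, $\|f_\Pi(\cdot;O)\|_{\rm v}\le K$ for every $\Pi$. The first lemma is a form of the projection structure of \citet{robins}.

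\begin{lemma}\label{l1}
For a fixed partition $\Pi$ and any $w$, the score $f_\Pi(w)$ has mean zero, and
\begin{equation}\label{proj}
\langle f_0(w),f_\Pi(w)\rangle=\|f_\Pi(w)\|^2,\qquad\langle f_\Pi(w),f_X(w)\rangle=\|f_X(w)\|^2.
\end{equation}
In particular $\|f_\Pi(w)\|\le\|f_0(w)\|$. With $\Lambda^C_z=-\log G_z$ and $D_z(u)=\|S_{z,A(\cdot)}(u)-\mu^{(z)}(u,\cdot)\|^2$,
\begin{equation}\label{dist}
\|f_\Pi(t)-f_X(t)\|^2\le K\sum_z\Big\{D_z(t)+\int_0^tD_z(u)\,d\Lambda_z^C(u)\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the trivial $\sigma$-field, $\sigma(A(X))$ or $\sigma(X)$, and let $f_{\mathcal B}$ be the corresponding score. Write $S_z(t)=\PP(T^z>t\mid\mathcal B)$, and let $M$ be the corresponding process in \eqref{score}. The process
\[
M^C(t)=\ind(Y\le t,\Delta=0)-\int_0^t\ind(Y\ge u)\,d\Lambda_Z^C(u)
\]
is a martingale given $(Z,X,T^0,T^1)$. Integration by parts gives
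\[
\frac{\ind(Y>t)}{S_Z(t)G_Z(t)}=1-\int_0^t\frac{dM+dM^C}{S_ZG_Z},\qquad
\frac{\ind(Y>t)}{G_Z(t)}=\ind(T>t)\Big(1-\int_0^t\frac{dM^C}{G_Z}\Big).
\]
Put $e(u,t)=\ind(T>t)-S_Z(t)/S_Z(u)$ for $u\le t$. The two identities show that
\begin{equation}\label{rep}
f_{\mathcal B}(t)=S_1(t)-S_0(t)-\tau(t)+\frac{2Z-1}{\alpha_Z}\Big\{e(0,t)-\int_0^t\frac{e(u,t)}{G_Z(u)}\,dM^C(u)\Big\}.
\end{equation}
Hence $\E[f_{\mathcal B}(t)\mid Z,\mathcal B]=S_1(t)-S_0(t)-\tau(t)$, which has mean zero and does not involve $Z$.

Now let $\mathcal B'\subset\mathcal B$ have curves $S'_z$, and put $b_z(u)=S_z'(s)/S'_z(u)-S_z(s)/S_z(u)$. By \eqref{rep},
\[
f_{\mathcal B'}(s)-f_{\mathcal B}(s)=-(Z-\alpha_1)\Big\{\frac{b_1(0)}{\alpha_1}+\frac{b_0(0)}{\alpha_0}\Big\}+\frac{2Z-1}{\alpha_Z}\int_0^s\frac{b_Z(u)}{G_Z(u)}\,dM^C(u).
\]
The $b_z$ are $\mathcal B$-measurable, so the first term is orthogonal to $f_{\mathcal B}(t)$. The covariance of the second term with $f_{\mathcal B}(t)$ is
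\[
-\E\int_0^{s\wedge t}\frac{b_Z(u)\,e(u,t)\ind(T>u)}{\alpha_Z^2G_Z(u)}\,d\Lambda_Z^C(u).
\]
This vanishes because $\E[e(u,t)\ind(T>u)\mid Z,\mathcal B]=0$. Integrating in $s$ and $t$ proves \eqref{proj}. The martingale isometry applied to the same difference gives \eqref{dist}, since all denominators are bounded away from zero.
\end{proof}

\begin{lemma}\label{l2}
For independent mean zero processes $V_l$, $\E\sup_t\{\sum_lV_l(t)\}^2\le16\sum_l\E\|V_l\|_{\rm v}^2$.
\end{lemma}

\begin{proof}
Symmetrization bounds the left side by $4\E\sup_t\{\sum_l\epsilon_lV_l(t)\}^2$, with independent fair signs $\epsilon_l$. Fix the paths. We can write $V_l(t)=\|V_l\|_{\rm v}\E[\sigma_l\ind(\theta_l\le t)]$, where the $\theta_l$ are independent, $\theta_l$ has law proportional to $|dV_l|$ (including mass $|V_l(0)|$ at zero), and $\sigma_l$ is the sign of $dV_l$ at $\theta_l$. By Jensen's inequality it suffices to treat fixed $(\sigma_l,\theta_l)$. The process is then a sequence of partial sums of independent symmetric variables, ordered by $\theta_l$. Doob's inequality bounds its expected squared maximum by $4\sum_l\|V_l\|_{\rm v}^2$.
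\end{proof}

\begin{lemma}\label{l3}
Fix a partition with $L$ leaves, each of probability at least $\pi$. Compute the leaf curves from $m$ independent subjects, and set
\[
R_m(t)=\sum_{i=1}^m\big\{\hat S_{1,A(X_i)}(t)-\hat S_{0,A(X_i)}(t)-\tau(t)-f_\Pi(t;O_i)\big\}.
\]
Then $\E\sup_tR_m(t)^2\le K(L+m^2e^{-\delta m\pi})$. Also $\E\{\hat S_{z,A}(t)-S_{z,A}(t)\}^2\le K/(m\pi)$ for all $z,A,t$.
\end{lemma}

\begin{proof}
Treat each arm separately and drop the index $z$. Let $m_A$ count the subjects of both arms in $A$. Within the arm and leaf, let $\mathcal Y_A(u)$ be the number at risk and let $\bar M_A$ be the sum of the processes $M_{z,A}$. Given all leaf and arm labels, the $\bar M_A$ are independent martingales with $d\langle\bar M_A\rangle\le\mathcal Y_A\,d\Lambda_A$. We have $\Lambda_A(t_0)\le1/\delta$. The Duhamel identity for the Kaplan--Meier estimator \citep[Section 3.2]{fleming} states that
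\begin{equation}\label{duh}
\hat S_A(t)-S_A(t)=-S_A(t)\int_0^t\frac{\hat S_A(u-)}{S_A(u)}\frac{\ind\{\mathcal Y_A(u)>0\}}{\mathcal Y_A(u)}\,d\bar M_A(u)+b_A(t),
\end{equation}
where $|b_A(t)|\le\ind\{\mathcal Y_A(t_0)=0\}$.

Given only $m_A$, the count $\mathcal Y_A(u)$ is binomial with success probability $p_A(u)=\alpha G(u)S_A(u-)\ge\delta$. Therefore $\E[\ind(\mathcal Y_A>0)/\mathcal Y_A\mid m_A]\le2/\{\delta(m_A+1)\}$. The isometry in \eqref{duh} yields
\begin{equation}\label{leaf}
\E\big[\{\hat S_A(t)-S_A(t)\}^2\mid m_A\big]\le K/(m_A+1).
\end{equation}
Averaging over $m_A$ proves the second claim.

By \eqref{score} and \eqref{duh}, this arm contributes $-\sum_AS_A\zeta_A+\sum_Am_Ab_A$ to $R_m$, up to sign, where
\[
\zeta_A(t)=\int_0^tH_A\,d\bar M_A,\qquad
H_A(u)=\frac{\ind\{\mathcal Y_A(u)>0\}}{S_A(u)}\Big\{\frac{m_A\hat S_A(u-)}{\mathcal Y_A(u)}-\frac1{\alpha G(u)}\Big\}.
\]
Adding and subtracting $S_A(u-)$ in the numerator shows that
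\[
H_A^2\mathcal Y_A\le K\,\frac{\ind(\mathcal Y_A>0)}{\mathcal Y_A}\Big[m_A^2\{\hat S_A(u-)-S_A(u-)\}^2+(\mathcal Y_A-m_Ap_A)^2\Big].
\]
On the event $\mathcal Y_A\ge\delta m_A/2$, the right side has expectation at most $K$, by \eqref{leaf} and the binomial variance. The complement has conditional probability at most $e^{-cm_A}$, and there the right side is at most $Km_A^2$. Hence $\E\int_0^{t_0}H_A^2\mathcal Y_A\,d\Lambda_A\le K$, and Doob's inequality gives $\E\sup_t\zeta_A(t)^2\le K$.

Next write
\[
\sum_AS_A(t)\zeta_A(t)=\sum_A\int_0^tS_A(u)\,d\zeta_A(u)+\sum_A\int_0^t\zeta_A(u-)\,dS_A(u),
\]
and condition on the labels. The first sum is a sum of independent martingales, so its expected squared supremum is at most $KL$. The terms of the second sum are independent, have mean zero, and have variation at most $\sup_t|\zeta_A(t)|$. Lemma \ref{l2} gives the same bound $KL$.

Finally, by the Cauchy--Schwarz inequality,
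\[
\E\sup_t\Big\{\sum_Am_Ab_A(t)\Big\}^2\le m\,\E\sum_Am_A\ind\{\mathcal Y_A(t_0)=0\}\le m^2(1-\delta\pi)^{m-1}.\qedhere
\]
\end{proof}

To prove the theorem, apply the definition of $R_m$ to the $m=n-|B|$ out-of-bag subjects. Since $\PP(i\notin B)=1-q$,
\begin{equation}\label{avg}
F=\frac{\E_*\sum_{i\notin B}f_\Pi(\cdot;O_i)}{(1-q)\sqrt n},\qquad\hat U-F=\frac{\E_*R_m}{(1-q)\sqrt n}.
\end{equation}
Given the bag, the seed and the in-bag data, the partition is fixed and the out-of-bag subjects are independent draws. Lemmas \ref{l1} and \ref{l2} and Jensen's inequality give the two claims about $F$.

Outside an event of probability $1/(nk)+e^{-cn}$, we have $m\ge(1-q)n/2$, and Lemma \ref{l3} applies with $\pi=k/n$ and $L\le n/k$. On the exceptional event, $|R_m|\le Kn$. Thus $\E\sup_t(\hat U-F)^2\le K(1/k+ne^{-ck})$. This is at most $K/k$ for large $n$, because $k/\log n\to\infty$. \qed

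\subsection*{Proof of Theorem \ref{t3}:}

That bagging damps high order terms is known; see \citet{buja} and, for related stability bounds, \citet{soloff}. We need the following form, in which $w$ is fixed and suppressed.

\begin{lemma}\label{l4}
Write $F=n^{-1/2}\sum_i\bar f(O_i)+F^\perp$. The two terms are orthogonal. There are $a_j\ge0$ such that
\begin{gather*}
\E(F^\perp)^2\le\sum_{j\ge1}(j+1)a_j,\qquad\sum_{j\ge1}a_j=\E\|f^{(-1)}-\bar f\|^2,\\
\sum_{j\ge1}q^{-j}a_j\le\E\big[\|f_\Pi-\bar f\|^2\mid1\notin B\big].
\end{gather*}
\end{lemma}

\begin{proof}
Regard $f^{(-i)}$ as a function of $(O_l)_{l\ne i}$ with values in the Hilbert space of mean zero functions of $O$. Let $f^{(-i)}=\bar f+\sum_{J\ne\emptyset}g_{i,J}$ be its Hoeffding decomposition, where $i\notin J$. Put $a_j=\sum_{|J|=j}\E\|g_{i,J}\|^2$, which does not depend on $i$. Orthogonality gives the identity for $\sum_ja_j$.

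The variable $g_{i,J}(O_i)$ depends only on the observations in $I=J\cup\{i\}$, and it has mean zero when any one of them is integrated out. Terms with different $I$ are therefore orthogonal. This proves the first claim. It also gives, by the Cauchy--Schwarz inequality,
\[
\E(F^\perp)^2=\frac1n\sum_{|I|\ge2}\E\Big\{\sum_{i\in I}g_{i,I\setminus\{i\}}(O_i)\Big\}^2
\le\frac1n\sum_{|I|\ge2}|I|\sum_{i\in I}\E\|g_{i,I\setminus\{i\}}\|^2=\sum_{j\ge1}(j+1)a_j.
\]
For fixed $(B,\omega)$, let $h_{B,\omega,J}$ be the Hoeffding components of $f_\Pi$. They vanish unless $J\subset B$, so $g_{1,J}=\E_*[\ind(J\subset B)h_{B,\omega,J}\mid1\notin B]$. The Cauchy--Schwarz inequality gives
\[
\|g_{1,J}\|^2\le q^{|J|}\,\E_*\big[\|h_{B,\omega,J}\|^2\mid1\notin B\big].
\]
Divide by $q^{|J|}$, take expectations and sum over $J\ne\emptyset$. For fixed $(B,\omega)$, the sum of the $\E\|h_{B,\omega,J}\|^2$ is the variance of $f_\Pi$, which is at most $\E[\|f_\Pi-\bar f\|^2\mid B,\omega]$.
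\end{proof}

(a) Since the scores are bounded, Lemma \ref{l4} gives $\sum_j(j+1)^2a_j\le K$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{point}
\sup_t\E F^\perp(t)^2\le K\sqrt{v_n}\to0.
\end{equation}

We now make this uniform in $t$. A path with $\|V\|_{\rm v}\le K$ is a difference of two bounded nondecreasing paths. On nondecreasing paths, the evaluation maps $V\mapsto V(t)$ are linearly ordered and hence form a VC-subgraph class. The evaluation maps on $\{\|V\|_{\rm v}\le K\}$ thus form a bounded class with a finite uniform entropy integral. Such a class is Donsker and pre-Gaussian uniformly over all laws of $V$. In particular, it is totally bounded and its empirical process is asymptotically equicontinuous in the standard deviation semimetric, both uniformly over laws \citep[Theorems 2.8.2 and 2.8.3]{vw}. By Lemma \ref{l2}, the equicontinuity also holds in $L^1$.

Let $d_0(s,t)=\|f_0(s)-f_0(t)\|$. By Lemma \ref{l1}, $d_0$ dominates the semimetric of every $f_\Pi$, and hence that of $\bar f$. Conditioning on the tree in \eqref{avg} and using Jensen's inequality gives
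\begin{equation}\label{equi}
\lim_{\varepsilon\downarrow0}\limsup_n\E\sup_{d_0(s,t)\le\varepsilon}|F(s)-F(t)|=0.
\end{equation}
The same holds for $n^{-1/2}\sum_i\bar f(\cdot;O_i)$. There are $\varepsilon$-nets for $d_0$ whose size is bounded in $n$. Applying \eqref{point} on such a net shows that $\sup_t|F^\perp(t)|\to0$ in probability. Theorem \ref{t2} and the uniform Donsker property give the Gaussian approximation. Finally, $\|\bar f(w)\|\le\|f_0(w)\|$ by Lemma \ref{l1} and Jensen's inequality, while $\langle\bar f(w),f_X(w)\rangle=\|f_X(w)\|^2$ gives the lower bound.

(b) The signs are independent of the data and the trees. So the proof of Theorem \ref{t2} applies to the out-of-bag subjects of either sign. Each group has size $n/2+o_p(n)$, and therefore, uniformly in $t$,
\[
\sqrt n\{\hat\tau^+(t)-\hat\tau^-(t)\}/2=n^{-1/2}\sum_i\epsilon_if^{(-i)}(t;O_i)+o_p(1).
\]
At each $t$, replacing $f^{(-i)}$ by $\bar f$ changes the sum by at most $v_n$ in mean square. The argument for \eqref{equi} applies to the paths $\epsilon_if_\Pi(\cdot;O_i)$ and $\epsilon_i\bar f(\cdot;O_i)$, so the replacement is valid uniformly in $t$.

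On a net of bounded size, $n^{-1/2}\sum_i\epsilon_i\bar f(\cdot;O_i)$ is, given the data, a normalized sum of bounded independent vectors with covariance $\Sigma_n+o_p(1)$. The multivariate central limit theorem and equicontinuity show that the conditional law of its supremum norm on $\mathcal T$ is at bounded Lipschitz distance $o_p(1)$ from the law of $\sup_{\mathcal T}|U_n|$.

The variances of $U_n$ on $\mathcal T$ are bounded above and away from zero, and $\E\sup|U_n|\le K$. Under these conditions, $\sup_x\PP(|\sup_{\mathcal T}|U_n|-x|\le\varepsilon)\to0$ as $\varepsilon\to0$, uniformly in $n$ \citep[Theorem 3]{cck}. Hence the resampling distribution function and the distribution function of $\sup_{\mathcal T}|\hat U|$ both approach the continuous distribution function of $\sup_{\mathcal T}|U_n|$ uniformly. The coverage statement follows.

(c) Let $X$ be a new covariate and write $\mu=\mu^{(z)}(t,X)$. Given $\Pi$, the variable $S_{z,A(X)}(t)$ is an orthogonal projection of $\mu$. Together with the second claim of Lemma \ref{l3}, this gives
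\[
\E D_z(t)=\E\big[\mu\{\mu-S_{z,A(X)}(t)\}\big]=\E\big[\mu\{\mu-\hat\mu^{(z)}(t,X)\}\big]+O(k^{-1/2}).
\]
Under risk consistency the right side tends to zero uniformly in $t$. By \eqref{dist}, $\sup_t\E\|f_\Pi(t)-f_X(t)\|^2\to0$. Conditioning on $1\notin B$ costs at most a factor $1/(1-q)$, and Jensen's inequality gives both claims. \qed

\subsection*{Proof of Theorem \ref{t4}:}

Every leaf other than the root has more than $2k$ in-bag subjects, and \eqref{leafsize} holds for large $n$. This gives Condition \ref{c2}.

For Condition \ref{c3}, condition on $1\notin B$. Define a population tree by the same rule, with $\nu(A)$ replaced by $\nu^\circ(A)=q(n-1)P(A)$ and empirical distributions within nodes replaced by true ones. We mark its quantities with $\circ$. Its law does not depend on the data.

Put $\varepsilon=\{D\log(np)/k\}^{1/2}\to0$. For a node $A$, let $\mathcal R_A(u)$ and $\mathcal N_A(u)$ be the in-bag proportions with $Y\ge u$ and with $N(u)=1$. There are at most $(2p+1)^D$ possible nodes. Apply Bernstein's inequality to each count, and the Dvoretzky--Kiefer--Wolfowitz inequality given the members of the node. By a union bound there is an event $\mathcal E$, of probability tending to one, on which every possible node satisfies
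\[
|\nu(A)-\nu^\circ(A)|\le K\varepsilon\{\nu^\circ(A)\vee k\},
\]
and every possible node with $\nu(A)\ge k$ satisfies
\[
\sup_u\big\{|\mathcal R_A(u)-\mathcal R_A^\circ(u)|+|\mathcal N_A(u)-\mathcal N^\circ_A(u)|\big\}\le K\varepsilon.
\]

On $\mathcal E$ we have $|\chi_j-\chi_j^\circ|\le K\varepsilon$ at every node. If either of the two is positive, both children have $\nu,\nu^\circ\ge k$ for large $n$, and $|\lambda-\lambda^\circ|\le K\varepsilon$. The mean residual in child $A_b$ is
\[
\bar e_b=\mathcal N_{A_b}(t_0)-\int_0^{t_0}\frac{\mathcal R_{A_b}(u)}{\mathcal R_A(u)}\,d\mathcal N_A(u),\qquad b=0,1.
\]
Here $\mathcal R_A\ge\delta/2$, so the integrand has variation at most $K$. Integration by parts gives $|\bar e_b-\bar e_b^\circ|\le K\varepsilon$. Thus $|s_j-s_j^\circ|\le K\varepsilon$ for all nodes and all $j$.

Fix $x$ and follow its path in both trees, using the same candidate sets. At a common node, the two selection probabilities agree up to a factor $e^{K\beta\varepsilon}$. The draws can therefore be coupled to differ with probability at most $K\beta\varepsilon$. In either tree, the probability of drawing a coordinate with $\chi=0$ is at most $pe^{-\beta}$, because such a coordinate has score $0$ and stopping has score $1$. Hence, on $\mathcal E$, the two leaves containing $x$ differ with probability at most
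\[
D(K\beta\varepsilon+2pe^{-\beta})\to0.
\]
The value $f_\Pi(t;O)$ is bounded and depends on $\Pi$ only through the leaf containing $X$. Let $f^\circ$ be the mean score of the population tree. Uniformly in $t$ and $O$,
\[
|f^{(-1)}(t;O)-f^\circ(t;O)|\le o(1)+K\,\E_*[\ind(\mathcal E^c)\mid1\notin B].
\]
Since $f^\circ$ is not random, $v_n\le\sup_t\E\|f^{(-1)}(t)-f^\circ(t)\|^2\to0$. \qed

\subsection*{Proof of Theorem \ref{t5}:}

Condition \ref{c2} holds with $k$ proportional to $n$, so by Theorem \ref{t2} it suffices to study $F(w)$. Let $g=(\psi,f_{\Pi_1}(w),\dots,f_{\Pi_J}(w))$ and
\[
\Xi_n=n^{-1/2}\sum_ig(O_i),\qquad\Upsilon_n=\{nq(1-q)\}^{-1/2}\sum_i\{\ind(i\in B)-q\}g(O_i).
\]
The standardized in-bag and out-of-bag sums of $g$ are
\[
\Xi_n'=\sqrt q\,\Xi_n+\sqrt{1-q}\,\Upsilon_n,\qquad\Xi_n''=\sqrt{1-q}\,\Xi_n-\sqrt q\,\Upsilon_n.
\]
We have $\Xi_n\Rightarrow\Xi\sim N(0,{\rm Cov}\,g)$. By Lindeberg's theorem, the conditional law of $\Upsilon_n$ given the data converges in probability to the law of an independent copy $\Upsilon$ of $\Xi$.

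Let $h(x',x'')$ be the coordinate of $x''$ belonging to the partition that $\iota$ selects from the $\psi$-part of $x'$. Since $\Xi_n''$ is bounded in $L^2$, \eqref{avg} gives $F(w)=(1-q)^{-1/2}\E_*h(\Xi_n',\Xi_n'')+o_p(1)$. For a bounded Lipschitz function $\tilde h$, the two limit theorems give $\E_*\tilde h(\Xi'_n,\Xi''_n)\Rightarrow\E[\tilde h(\Xi',\Xi'')\mid\Xi]$. By almost everywhere continuity and uniform integrability, $\E|h-\tilde h|(\Xi_n',\Xi_n'')\to\E|h-\tilde h|(\Xi',\Xi'')$, which can be made arbitrarily small. So the convergence also holds for $h$.

To write the limit conveniently, let $\GG',\GG''$ be independent centered Gaussian processes on the mean zero functions of $O$, with covariance $\langle\cdot,\cdot\rangle$. Put $\GG=\sqrt q\,\GG'+\sqrt{1-q}\,\GG''$. We have shown that
\begin{equation}\label{limit}
\hat U(w)\Rightarrow(1-q)^{-1/2}\,\E\big[\GG''f_{\Pi_{\iota(\GG'\psi)}}(w)\mid\GG\big].
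\end{equation}
With $\Xi=(\xi,\eta_1,\dots,\eta_J)$ and $\Upsilon=(\tilde\xi,\tilde\eta_1,\dots,\tilde\eta_J)$, this limit equals
\[
\sum_j\Big(\pi_j(\xi)\eta_j-\sqrt{\tfrac q{1-q}}\;\E\big[\tilde\eta_j\ind\{\iota(\sqrt q\,\xi+\sqrt{1-q}\,\tilde\xi)=j\}\mid\xi\big]\Big).
\]
By Gaussian integration by parts, the last expectation is $\sqrt{(1-q)/q}\;\nabla\pi_j(\xi)^\top{\rm Cov}(\xi,\eta_j)$. \qed

\subsection*{Proof of Theorem \ref{t6}:}

(a) Suppress $w$. By Theorem \ref{t2}, $|\E\hat U^2-\E F^2|\le Kk^{-1/2}$. Since $j+1\le\kappa_qq^{-j}$ and $\E[\|f_\Pi-\bar f\|^2\mid1\notin B]=r\sigma_0^2-\|\bar f\|^2$, Lemma \ref{l4} gives
\[
\|\bar f\|^2\le\E F^2\le\|\bar f\|^2+\kappa_q\big(r\sigma_0^2-\|\bar f\|^2\big).
\]
Averaging \eqref{proj} over trees gives $\langle f_0,\bar f\rangle=r\sigma_0^2$, so $\|\bar f\|\ge r\sigma_0$. This proves the lower bound. Because $\kappa_q\ge1$, the right side of the display does not increase with $\|\bar f\|$. It is therefore at most $\sigma_0^2\{r^2+\kappa_qr(1-r)\}$.

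(b) Let $\alpha_1=1/2$ with no censoring, and let $X=(X_0,\dots,X_d)$ be standard normal. For a large number $b$, take $t_0=2b$. Let $T^0=T^1=\max(b+X_0,1/b)$, except that both equal $3b$ on an independent event of probability $b^{-3}$. Condition \ref{c1} holds with $\delta=b^{-3}/2$. The claim is invariant to rescaling $w$, so take $w$ to be Lebesgue measure on $[0,t_0]$. With $y=T\wedge t_0$, \eqref{rep} gives
\[
f_\Pi(w)=2(2Z-1)\{y-\E[y\mid A(X)]\}.
\]
As $b\to\infty$, we have $\|y-b-X_0\|\to0$ and $\sigma_0^2\to4$.

Choose $j$ with $(j+1)q^j=\kappa_q$, and let $h_j$ be the Hermite polynomial of degree $j$ with unit Gaussian $L^2$ norm. For almost every $v\in\mathbb R^d$, define
\[
h(v)=(h_j(v_1),\dots,h_j(v_d)),\qquad\theta(v)=\big(\sqrt{1-r_0},\ \sqrt{r_0}\,h(v)/|h(v)|\big).
\]
The vector $\theta(v)$ has length one, and
\begin{equation}\label{resid}
X_0-\E[X_0\mid\theta(v)^\top X]=r_0X_0-\sqrt{r_0(1-r_0)}\,\sum_{l=1}^d\frac{h_j(v_l)}{|h(v)|}X_l.
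\end{equation}
This residual has variance $r_0$.

Let $V\sim N(0,I_d)$. Approximate $\theta(V)$ in $L^2$ by $\tilde\theta(V)$, where $\tilde\theta$ takes unit vector values and is constant on each of finitely many boxes and on the complement of their union. Let $\Pi(v)$ divide the covariate space into $L$ equiprobable intervals of $\tilde\theta(v)^\top X$. Put $\psi_l=(2Z-1)X_l$ for $0\le l\le d$, and $\psi=(\psi_1,\dots,\psi_d)$. Our rule returns $\Pi(V_n)$, with $V_n$ as in Theorem \ref{t5}. It satisfies Condition \ref{c2} with $k=n/L$, and it meets the assumptions of that theorem.

Define
\[
f^\star(v)=2\Big\{r_0\psi_0-\sqrt{r_0(1-r_0)/d}\,\sum_{l=1}^dh_j(v_l)\psi_l\Big\}.
\]
We have $\E(|h(V)|/\sqrt d-1)^2\to0$ as $d\to\infty$. By \eqref{resid}, the quantity
\[
\rho^2=\E\|f_{\Pi(V)}(w)-f^\star(V)\|^2
\]
can be made arbitrarily small by taking $b,d,L$ large and then $\tilde\theta$ close to $\theta$. Since $\E\|f^\star(V)\|^2=4r_0$, the limit of $r$ is then arbitrarily close to $r_0$.

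Replacing the score in \eqref{limit} by $f^\star(\GG'\psi)$ changes the limit by at most $\rho/\sqrt{1-q}$ in $L^2$. Write $\xi_l,\xi_l',\xi_l''$ for $\GG\psi_l,\GG'\psi_l,\GG''\psi_l$. These triples are independent across $l$. The addition formula for Hermite polynomials gives
\[
\E[\xi_l''\,h_j(\xi_l')\mid\GG]=\sqrt{(1-q)(j+1)q^j}\;h_{j+1}(\xi_l).
\]
The limit in \eqref{limit} is therefore within $\rho/\sqrt{1-q}$, in $L^2$, of
\[
2\Big\{r_0\xi_0-\sqrt{\kappa_qr_0(1-r_0)/d}\,\sum_{l=1}^dh_{j+1}(\xi_l)\Big\}.
\]
This variable has second moment $4\{r_0^2+\kappa_qr_0(1-r_0)\}$. Second moments are lower semicontinuous under weak convergence, which proves (b).

(c) By (a) and (b), the supremum equals $\max_{0\le r\le1}\{r^2+\kappa_qr(1-r)\}$. If $\kappa_q\le2$, the maximum is $1$, attained at $r=1$. If $\kappa_q>2$, it is $\kappa_q^2/\{4(\kappa_q-1)\}>1$, attained at $r=\kappa_q/\{2(\kappa_q-1)\}$.

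If $q>2^{-1/3}$, then $\kappa_q\ge4q^3>2$. At $q=2^{-1/3}$, the ratio $(j+2)q/(j+1)$ of consecutive terms exceeds one for $j\le2$ and is below one for $j\ge3$. Hence $\kappa_q=4q^3=2$ there. Since $\kappa_q$ is nondecreasing in $q$, we conclude that $\kappa_q\le2$ exactly when $q\le2^{-1/3}$. \qed

\end{document}
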